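# Sharp KKT Residual Bounds for Windowed and Quantized Group-Based ADMM: Periodic Staleness Does Not Raise the Quantization Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed and Quantized Group-Based ADMM (WQ-GADMM) combines cached global models, quantized messages, and inexact local updates. Wei et al. bounded its average squared Karush-Kuhn-Tucker (KKT) residual on smooth nonconvex problems by $O(H^2/K+H^2\sigma_q^2)$. Here $K$ is the iteration count, $H$ the cache refresh period, and $\sigma_q^2$ the quantization error bound. We prove the bound $O(H/K+\sigma_q^2)$ for the same algorithm and show that both terms have optimal order. The result holds for every proximal weight, down to a penalty threshold that cannot be lowered uniformly in that weight. We also allow each group its own refresh schedule, with intervals between $h$ and $H$, under a penalty condition independent of the schedule. The worst-case quantization floor is then $\Theta((H/h)^2\sigma_q^2)$. We determine the optimal dependence of both terms on the proximal weight as well.

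## I. Introduction

Training a model over an edge network requires several approximations at once. Messages have finite precision, local problems are solved approximately, and the global model used by a group may be several iterations old. Choosing a precision and a refresh period requires knowing whether these errors amplify one another.

Wei, Zhang, Wang, Zhang, and Zhong [1] introduced WQ-GADMM, an alternating direction method of multipliers (ADMM) that contains all three approximations. Their Theorem 6 gives

$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R^k\le \frac{\widehat C_0}{K}+C_q\sigma_q^2, \tag{1}$$

where $\mathcal R^k$ is the squared KKT residual. Both constants grow as $H^2$, where $H=\tau_{\max}+1$ and $\tau_{\max}$ bounds the staleness. Their parameter condition also forces the proximal weight $\eta$ to be less than a quarter of the penalty $\rho$.

We determine the true order of both constants. The proof compares the algorithm with an unquantized trajectory that reads the same caches. The distance between the two trajectories does not depend on the schedule, and quantization affects the second trajectory only through cache refreshes.

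With $L$ the smoothness constant and $\theta$ the local tolerance, the contributions are the following.

1. **The original algorithm.** We remove $H$ from the quantization floor and reduce the coefficient of $1/K$ from order $H^2$ to order $H$. This holds for all $\eta\ge0$ and $\rho>2L+4\theta$. The quantizers may be biased, and no moment assumption on the iterates is needed.

2. **Group-specific schedules.** Let $T=1+\eta/\rho$ and $\chi=1+H/(h+\eta/\rho)$. For $\rho\ge4L+8\theta$, the average squared stationarity error is at most an absolute constant times
$$\frac{(T+H\chi)E_0}{K}+(T+\chi^2)(\rho+\eta)^2\sigma_q^2,$$
where $E_0$ measures the initial error. The original algorithm has $\chi\le2$.

3. **Matching lower bounds.** Both coefficients have optimal order jointly in $H$, $h$, and $\eta$. The threshold $2L+4\theta$ cannot be lowered uniformly in $\eta$.

Section II discusses earlier results. Sections III and IV specify the problem and the algorithm. Section V proves the upper bounds, Section VI constructs worst-case instances, and Section VII concludes.

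## II. Related Work

### A. Nonconvex and Inexact ADMM

Hong et al. [2] analyze nonconvex consensus ADMM by controlling dual increments in the augmented Lagrangian. We use this descent argument for shared caches. The tight results of Themelis and Patrinos [3] give the worst-case threshold $\rho>2L$ for exact ADMM without a proximal term. Our threshold reduces to theirs at $\theta=0$, and its new content is its validity with proximal terms, relative errors, and caches.

Analyses of proximal ADMM such as [1], [4] treat the proximal term as a perturbation of the dual increment. We treat it as a linear filter, in the spirit of the control-theoretic approach of Lessard et al. [5].

### B. Optimization with Stale Models

Chang et al. [6] prove convergence of nonconvex asynchronous ADMM with a server proximal weight that grows quadratically in the delay. Tran-Dinh et al. [7] analyze inexact randomized Douglas-Rachford splitting and an asynchronous variant with exact local solutions. Wu et al. [8] obtain delay-independent parameters for convex problems. These methods let workers skip iterations, whereas every group in WQ-GADMM updates in every iteration.

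The cache term in our descent argument comes from the potential function of [1]. Its use with separate caches is related to the block-coordinate view of Finito/MISO in [9]. Our auxiliary trajectory follows the general idea of perturbed iterate analysis [10].

### C. Quantized Communication

Shrestha [11] combines asynchronous ADMM with error feedback, and Han et al. [12] study quantized linearized consensus ADMM. Yi et al. [13] obtain exact nonconvex convergence with suitably designed compressed messages. We retain the direct model quantization of [1] and determine its worst-case error. To our knowledge, (1) is the best previous bound in this setting.

## III. System Model and Problem Formulation

A cloud server coordinates $G$ groups with objectives $\phi_g:\mathbb R^d\to\mathbb R$. The training problem is

$$\min_{w_1,\dots,w_G,w}\ \sum_{g=1}^G\phi_g(w_g)\quad\text{subject to}\quad w_g=w\ \text{ for all }g. \tag{2}$$

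Write $x=\operatorname{col}(w_1,\dots,w_G)$, $f(x)=\sum_g\phi_g(w_g)$, and $F(w)=\sum_g\phi_g(w)$. Other group variables are stacked in the same way. For scaled multipliers $u^k$, set

$$r^k=x^k-\mathbf 1\otimes w^k,\qquad \mathcal R^k=\|\nabla f(x^k)+\rho u^k\|^2+\|r^k\|^2. \tag{3}$$

We bound the two parts separately through

$$\mathcal S_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)+\rho u^k\|^2,\qquad \mathcal C_K=\frac1K\sum_{k=1}^K\mathbb E\|r^k\|^2 .$$

## IV. WQ-GADMM with General Refresh Schedules

One iteration is an activation window in which each group updates once. The cloud variables are constant during a window, so the activation order plays no role below. Initially $w_g^0=w^0$ and $u_g^0=0$. The model $w^0$ and the initial caches $z_g^0$ are deterministic.

### A. Cache Refreshes

Fix integers $1\le h\le H$. Group $g$ has deterministic times $0=t_{g,0}<t_{g,1}<\cdots$ whose consecutive differences lie in $[h,H]$. For $k\ge1$,

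$$z_g^k=\begin{cases}w^k,&k\in\{t_{g,1},t_{g,2},\dots\},\\ z_g^{k-1},&\text{otherwise.}\end{cases} \tag{4}$$

The *original algorithm* of [1] has $t_{g,i}=iH$ and $z^0=x^0$, so $h=H$.

### B. Local and Cloud Updates

Group $g$ receives $z_g^k-u_g^k$ with quantization error $\varepsilon_{d,g}^k$ and forms

$$\Phi_g^k(w)=\phi_g(w)+\frac\rho2\|w-z_g^k+u_g^k-\varepsilon_{d,g}^k\|^2+\frac\eta2\|w-w_g^k\|^2 . \tag{5}$$

It computes any point $\bar w_g^{k+1}$ with

$$\|\nabla\Phi_g^k(\bar w_g^{k+1})\|\le\theta\|\bar w_g^{k+1}-w_g^k\|. \tag{6}$$

Exact minimization qualifies, as does the gradient loop of [1]. The cloud receives $w_g^{k+1}=\bar w_g^{k+1}+\varepsilon_{u,g}^{k+1}$ and sets

$$w^{k+1}=\frac1G\sum_g(w_g^{k+1}+u_g^k),\qquad u_g^{k+1}=u_g^k+w_g^{k+1}-w^{k+1}. \tag{7}$$

## V. Convergence Analysis

### A. Assumptions and Notation

**Assumption 1 (Objectives).** Each $\nabla\phi_g$ is $L$-Lipschitz, and $F\ge F_{\inf}>-\infty$.

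**Assumption 2 (Quantization).** For all $k\ge0$, $\mathbb E[\|\varepsilon_d^k\|^2+\|\varepsilon_u^{k+1}\|^2]\le\sigma_q^2$.

Both follow from the assumptions of [1]. For $\rho>0$ and $\eta,\theta\ge0$, define

$$\begin{gathered}\ell=L+2\theta,\qquad T=1+\frac\eta\rho,\qquad \chi=1+\frac{H}{h+\eta/\rho},\\ E_0=\rho\,(F(w^0)-F_{\inf})+\|\nabla f(x^0)\|^2+\rho^2\|z^0-x^0\|^2 .\end{gathered} \tag{8}$$

Throughout this section, Assumptions 1 and 2 hold, together with one of two conditions:

- **(P1)** $\rho>2\ell$, all groups have the same refresh times, and $z^0=x^0$.
- **(P2)** $\rho\ge4\ell$.

Let $\mu=1/2-\ell/\rho>0$. The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on a positive lower bound for $\mu$. Under (P2) they are absolute.

Dividing $\phi_g,L,\eta,\theta,\rho$ by $\rho$ preserves the iterates and divides $\mathcal S_K$ and $E_0$ by $\rho^2$. **We therefore take $\rho=1$ in the lemmas and in all proofs.**

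Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1\otimes w:w\in\mathbb R^d\}$, and let $P=I-\Pi$. Fix $K\ge1$. For a sequence $a$, write

$$\partial a^k=a^k-a^{k-1},\qquad |a|^2=\sum_{k=1}^K\mathbb E\|a^k\|^2 .$$

Finally, let $s^k=\partial x^k$ and $j^k=\partial z^k$.

### B. Auxiliary Lemmas

The first lemma adapts Lemmas 2 and 3 of [1] to separate caches.

**Lemma 1 (Update identity).** *Let $\delta=2T\sigma_q$. The iterates have finite second moments and satisfy $\Pi u^k=0$, $\Pi x^k=\mathbf 1\otimes w^k$, and, for $k\ge1$,*

$$\nabla f(x^k)+u^k+\Pi x^k+\eta s^k=z^{k-1}+\xi^k,\qquad \partial u^k=Px^k=r^k . \tag{9}$$

*Here $\|\xi^k\|\le\theta\|s^k\|+n_k$, with $n_k\ge0$ and $\mathbb E n_k^2\le\delta^2$.*

*Proof.* Summing (7) over the groups gives the two projection identities. Let $e^k$ stack the gradients $\nabla\Phi_g^{k-1}(\bar w_g^k)$. Since $x^k+u^{k-1}=u^k+\Pi x^k$, differentiating (5) gives (9) with

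$$\xi^k=e^k+\nabla f(x^k)-\nabla f(x^k-\varepsilon_u^k)+\varepsilon_d^{k-1}+T\varepsilon_u^k . \tag{10}$$

By (6), we may take $n_k=\|\varepsilon_d^{k-1}\|+(T+L+\theta)\|\varepsilon_u^k\|$. Cauchy-Schwarz and $L+\theta<1/2$ give $\mathbb E n_k^2\le\delta^2$. Moreover,

$$Tx^k=z^{k-1}-u^{k-1}+\eta x^{k-1}-\nabla f(x^k)+\xi^k. \tag{11}$$

Since $L+\theta<T$, finiteness of the second moments follows by induction. ∎

**Lemma 2 (Stability).** *Let $\delta\ge0$ be arbitrary. Suppose that $p^0=0$, $\|a^0\|\le\delta$, and*

$$p^k+\Pi a^k+\eta\,\partial a^k=\pi^k,\qquad \partial p^k=Pa^k,\qquad \|\pi^k\|\le L\|a^k\|+\theta\|\partial a^k\|+n_k,$$

*where $\mathbb E n_k^2\le\delta^2$. Then, for every $k\ge1$,*

$$\mathbb E\|a^k\|^2\lesssim\delta^2,\qquad \mathbb E\|p^k\|^2\lesssim T\delta^2,\qquad \mathbb E\|\Pi\,\partial a^k\|^2\lesssim\delta^2/T^2 . \tag{12}$$

*Proof.* Take the inner product of the first equation with $2a^k$. Because $Pp^k=p^k$, we have

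$$2\langle p^k,a^k\rangle=\|p^k\|^2-\|p^{k-1}\|^2+\|Pa^k\|^2.$$

Young's inequality gives

$$2\langle\pi^k,a^k\rangle\le(2L+3\theta+\mu)\|a^k\|^2+\theta\|a^{k-1}\|^2+n_k^2/\mu .$$

Using $1=2L+4\theta+2\mu$, we obtain $W_k+Y_k\le W_{k-1}+n_k^2/\mu$, where

$$W_k=\|p^k\|^2+(\eta+\theta+\tfrac\mu2)\|a^k\|^2,\qquad Y_k=\tfrac\mu2(\|a^k\|^2+\|a^{k-1}\|^2)+\eta\|\partial a^k\|^2 .$$

The equation $p^k=\pi^k-\Pi a^k-\eta\,\partial a^k$ shows that $W_k\le C(TY_k+n_k^2)$. Hence

$$\Big(1+\frac1{CT}\Big)\mathbb E W_k\le\mathbb E W_{k-1}+(1+1/\mu)\delta^2 .$$

Since $W_0\le T\delta^2$, induction gives $\mathbb E W_k\lesssim T\delta^2$. This proves the first two bounds. The third follows from $T\,\Pi\,\partial a^k=\Pi\pi^k-\Pi a^{k-1}$. ∎

We now define the auxiliary trajectory. Start from $\tilde x^0=x^0$ and $\tilde u^0=0$, and write $\tilde s^k=\partial\tilde x^k$ and $\tilde r^k=P\tilde x^k$. Using the caches $z^k$ of the actual run, set

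$$\nabla f(\tilde x^k)+\tilde u^k+\Pi\tilde x^k+\eta\tilde s^k=z^{k-1}+\tilde\xi^k,\qquad \partial\tilde u^k=\tilde r^k, \tag{13}$$

where $\tilde\xi^k$ is the projection of $\xi^k$ onto the ball of radius $\theta\|\tilde s^k\|$ about the origin.

Written in the form (11), this is a fixed-point equation for $\tilde x^k$ with contraction factor $(L+\theta)/T<1$. It has a unique solution, whose second moments are finite by the argument of Lemma 1. By construction,

$$\|\tilde\xi^k\|\le\theta\|\tilde s^k\|,\qquad \|\xi^k-\tilde\xi^k\|\le\theta\|s^k-\tilde s^k\|+n_k .$$

Subtracting (13) from (9) therefore shows that (12) holds for

$$a^k=x^k-\tilde x^k,\qquad p^k=u^k-\tilde u^k,\qquad \delta=2T\sigma_q.$$

We keep these meanings for the rest of the section. We also write $y^k=\Pi\tilde x^k$, $v^k=\partial y^k$, and $\Pi a^k=\mathbf 1\otimes\bar a^k$.

**Lemma 3 (Proximal filter).** *Let $c^{-1}=c^0=0$ and $b^k=c^k+\eta\,\partial^2c^k$. Put $V_k=\eta\|c^k\|^2+\eta T\|\partial c^k\|^2$. Partition $\{1,\dots,K\}$ into consecutive intervals $I_1,I_2,\dots$ of length $\lceil T\rceil$, the last possibly shorter. With $k$ ranging over $\{1,\dots,K\}$,*

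$$\sum_k\|c^k\|^2+V_K\le\|b^1\|^2+T\sum_{k\ge2}\|b^k\|^2, \tag{14}$$

$$\sum_k\|\partial c^k\|^2\le4\sum_k\|b^k\|^2, \tag{15}$$

$$\sum_k\big(\|c^k\|^2+T\|\partial c^k\|^2\big)\lesssim\sum_m\Big(\sum_{k\in I_m}\|b^k\|\Big)^2 . \tag{16}$$

*Proof.* Expansion with $T=1+\eta$ verifies

$$T\|b^k\|^2=\|c^k\|^2+\eta\|T\partial^2c^k+c^{k-1}\|^2+V_k-V_{k-1}.$$

Also $b^1=Tc^1$, so $\|c^1\|^2+V_1=\|b^1\|^2$. Summing the identity over $k\ge2$ proves (14).

Telescoping gives $\sum_k\langle b^k,\partial c^k\rangle\ge\frac12\sum_k\|\partial c^k\|^2$. Cauchy-Schwarz then proves (15).

For (16), the complex vector $\zeta^k=c^k+\mathrm i\sqrt\eta\,\partial c^k$ satisfies $(1-\mathrm i\sqrt\eta)\zeta^k=b^k-\mathrm i\sqrt\eta\,\zeta^{k-1}$. Since $\sqrt{\eta/T}\le e^{-1/(2T)}$, for $k\in I_m$ we get

$$\|\zeta^k\|\le T^{-1/2}\sum_{m'\le m}e^{-(m-m'-1)/2}\sum_{i\in I_{m'}}\|b^i\| .$$

Young's convolution inequality bounds $\sum_k\|\zeta^k\|^2$ by a constant times the right side of (16). It remains to use $\|\zeta^k\|^2=\|c^k\|^2+\eta\|\partial c^k\|^2$ and $\sum_k\|\partial c^k\|^2\le4\sum_k\|c^k\|^2$. ∎

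The next lemma is the main estimate. It charges the auxiliary trajectory one quantization error per $h+\eta$ iterations.

**Lemma 4 (Total movement).** *Let $A=\delta\sqrt{K/(h+\eta)}$ and $B=E_0+A^2$. Then*

$$T|\tilde s|^2+|\tilde r|^2+|j|^2\lesssim B . \tag{17}$$

*Proof.* **Step 1: the consensus recursion.** At $k=1$, equation (13) reads $T\tilde s^1=z^0-x^0-\nabla f(\tilde x^1)+\tilde\xi^1$. Since $L+\theta\le T/2$, it gives $T\|\tilde s^1\|\lesssim\sqrt{E_0}$.

Put $\tilde r^{-1}=0$ and $b^k=\tilde r^k+\eta\,\partial^2\tilde r^k$. Applying $P$ to (13) and taking differences gives $b=\hat b+P\check b$. Here $\hat b^1=0$, $\check b^1=T\tilde r^1$, and, for $k\ge2$,

$$\hat b^k=P\big[\partial\tilde\xi^k-\nabla f(\tilde x^k)+\nabla f(\tilde x^{k-1})\big],\qquad \check b^k=j^{k-1}.$$

By Cauchy-Schwarz, $\|\hat b^k\|^2\le\ell\,[(L+\theta)\|\tilde s^k\|^2+\theta\|\tilde s^{k-1}\|^2]$ for $k\ge2$. Therefore

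$$|\hat b|^2\le\ell^2|\tilde s|^2-\theta^2\,\mathbb E\|\tilde s^K\|^2,\qquad \|\check b^1\|^2\lesssim E_0 . \tag{18}$$

**Step 2: the effect of refreshes.** On every group block where $j^k\ne0$, the vectors $z^k$ and $y^k+\Pi a^k$ agree. Hence

$$\|y^k-z^{k-1}\|^2=\|y^k-z^k\|^2+\|j^k\|^2-2\langle\Pi a^k,j^k\rangle .$$

We also have $2\langle y^k-z^{k-1},v^k\rangle=\|y^k-z^{k-1}\|^2-\|y^{k-1}-z^{k-1}\|^2+\|v^k\|^2$. With $N=\sum_k\mathbb E\langle\Pi a^k,j^k\rangle$, summation yields

$$\sum_k\mathbb E\langle y^k-z^{k-1},v^k\rangle\ge\tfrac12|v|^2+\tfrac12|j|^2-N-\tfrac12\|x^0-z^0\|^2 . \tag{19}$$

We claim that

$$N\le CA\big(\sqrt B+|j|+\sqrt T\,|v|\big). \tag{20}$$

Suppose first that $h\ge T$. There are at most $GK/h$ refresh pairs $(g,k)$ with $1\le k\le K$. They are deterministic, and $\mathbb E\|\bar a^k\|^2\lesssim\delta^2/G$. Cauchy-Schwarz over these pairs gives $N\le C\delta\sqrt{K/h}\,|j|$. This implies (20), because $h+\eta\le2h$.

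Suppose next that $h<T$, so that $\delta\sqrt{K/T}\lesssim A$. By (12),

$$\sqrt T\,|\Pi s|\le\sqrt T\,|v|+CA . \tag{21}$$

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$. Since $a^0=0$, the first and third bounds of (12) give, for $k\le K$,

$$\sqrt G\,\|\bar a^k\|_{L^2}\lesssim\delta\min\{1,K/T\}\le\delta\min\{1,\sqrt{K/T}\}.$$

By (4), $\sum_k\|j_g^k\|_{L^2}\le\|w^0-z_g^0\|+\sum_k\|\partial w^k\|_{L^2}$. Multiplying these estimates and summing over $g$ gives

$$N\le C\delta\sqrt{K/T}\,\|x^0-z^0\|+C\delta\sqrt K\,|\Pi s| .$$

Together with (21), this proves (20).

**Step 3: condition (P1).** Here $Pz^k=0$ for all $k$. Substitute (13) into the smoothness inequality

$$f(\tilde x^k)-f(\tilde x^{k-1})\le\langle\nabla f(\tilde x^k),\tilde s^k\rangle+\tfrac L2\|\tilde s^k\|^2.$$

Summation by parts gives

$$\sum_k\langle\tilde u^k,\tilde s^k\rangle=\langle\tilde u^K,\tilde r^K\rangle+\tfrac12\|\tilde r^K\|^2-\sum_k\|\tilde r^k\|^2+\tfrac12\sum_k\|P\tilde s^k\|^2 .$$

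Let $\mathcal L=f(\tilde x^K)+\langle\tilde u^K,\tilde r^K\rangle+\frac12\|\tilde r^K\|^2$. Using (19) and $|\tilde s|^2=|v|^2+|P\tilde s|^2$, we obtain

$$\mathbb E\mathcal L+\Big(\frac{1-\ell}2+\eta\Big)|\tilde s|^2+\tfrac12|j|^2\le F(w^0)+N+|\tilde r|^2 . \tag{22}$$

Define $V_K$ as in Lemma 3 with $c=\tilde r$. Smoothness, $f(y^K)\ge F_{\inf}$, and (13) give

$$\mathcal L\ge F_{\inf}+\langle\tilde\xi^K-\eta\,\partial\tilde r^K,\tilde r^K\rangle+\frac{1-L}2\|\tilde r^K\|^2\ge F_{\inf}-\theta^2\|\tilde s^K\|^2-V_K .$$

Since $b^k=\hat b^k$ for $k\ge2$, (14) and (18) give

$$|\tilde r|^2+\mathbb E V_K+\theta^2\,\mathbb E\|\tilde s^K\|^2\le CE_0+T\ell^2|\tilde s|^2 . \tag{23}$$

Insert these two bounds into (22). The remaining coefficient of $|\tilde s|^2$ is

$$\frac{1-\ell}2+\eta-T\ell^2=\mu(1+\ell)+\eta(1-\ell^2)\ge\mu T .$$

Thus $\mu T|\tilde s|^2+\frac12|j|^2\le CE_0+N$. By (20) and Young's inequality, $T|\tilde s|^2+|j|^2\lesssim B$. Equation (23) completes (17).

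**Step 4: condition (P2), the average model.** We now use

$$f(y^k)-f(y^{k-1})\le\langle\nabla f(\tilde x^k),v^k\rangle+L\|\tilde r^k\|\|v^k\|+\tfrac L2\|v^k\|^2 .$$

Substituting (13), summing, and applying (19) gives

$$\Big(\frac{1-L}2+\eta\Big)|v|^2+\tfrac12|j|^2\le E_0+N+\big(L|\tilde r|+\theta|\tilde s|\big)|v| .$$

By (14) and (15), $|\tilde r|\le\sqrt T|b|$ and $|\tilde s|\le|v|+2|b|$. The last term above is therefore at most $\theta|v|^2+\ell\sqrt T|b||v|$.

Since $\ell\le1/4$, (18) gives $|b|\le\frac14|\tilde s|+|j|+C\sqrt{E_0}$. Hence $|b|\le\frac12|v|+2|j|+C\sqrt{E_0}$. Using also $(1-\ell)/2+\eta\ge3T/8$, we find

$$\tfrac14T|v|^2-\tfrac12\sqrt T|v||j|+\tfrac12|j|^2\le E_0+N+C\sqrt{E_0T}\,|v| .$$

The left side is a positive definite quadratic form in $(\sqrt T|v|,|j|)$. By (20) and Young's inequality,

$$T|v|^2+|j|^2\lesssim B . \tag{24}$$

**Step 5: condition (P2), the disagreement.** By linearity, $\tilde r=\hat c+P\check c$, where $\hat c$ and $\check c$ solve the recursion of Lemma 3 with inputs $\hat b$ and $\check b$.

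Consider one group and an interval $I\subset\{1,\dots,K\}$ of at most $\lceil T\rceil$ iterations. If $h\ge T$, then $I$ contains at most one refresh of that group. Otherwise, every jump after the first is a difference of global models at consecutive refresh times in $I$. The norms of these later jumps sum to at most $\sum_{k\in I}\|\partial w^k\|$.

Apply (16) to each group block of $\check c$, and use Cauchy-Schwarz, (21), and (24):

$$|\check c|^2+T|\partial\check c|^2\lesssim E_0+|j|^2+\mathbb 1_{\{h<T\}}\,T|\Pi s|^2\lesssim B .$$

By (15) and (18), $|\partial\hat c|\le2\ell|\tilde s|\le|\tilde s|/2$. Since $|\tilde s|\le|v|+|\partial\hat c|+|\partial\check c|$, it follows that $T|\tilde s|^2\lesssim B$. Finally, (14) gives $|\tilde r|\le\ell\sqrt T|\tilde s|+|\check c|\lesssim\sqrt B$. ∎

**Lemma 5 (Distance to the caches).** *With $B$ as in Lemma 4,*

$$\sum_{k=1}^K\mathbb E\|y^k-z^{k-1}\|^2\lesssim(T+H\chi)B+K\delta^2 .$$

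*Proof.* For each $k$, let $m=\max\{k-H,0\}$ and $X_k=\max_{m\le i\le k}\|y^i-y^m\|$. Each cache $z_g^{k-1}$ either equals $w^t$ for a deterministic $t\in[m,k-1]$ or has its initial value. The second case requires $k\le H$. Applying (12) on each block gives

$$\mathbb E\|y^k-z^{k-1}\|^2\lesssim\mathbb E X_k^2+\delta^2+\mathbb 1_{\{k\le H\}}E_0 .$$

It suffices to prove $\sum_k\mathbb E X_k^2\lesssim(T+H\chi)B$.

If $h<T$, use $X_k^2\le H\sum_{m<i\le k}\|v^i\|^2$. Each index lies in at most $H$ of these windows, so

$$\sum_k\mathbb E X_k^2\le H^2|v|^2\lesssim H^2B/T\lesssim H\chi B.$$

Now let $h\ge T$. Applying $\Pi$ to (13) gives

$$y^i+\Pi\nabla f(y^i)+\eta v^i=\Pi z^{i-1}+\omega^i,\qquad \|\omega^i\|\le L\|\tilde r^i\|+\theta\|\tilde s^i\| .$$

Define $q^m=y^m+\Pi\nabla f(y^m)-\Pi z^m$. Then $\|q^0\|^2\lesssim E_0$, and $q^m=\omega^m-\eta v^m-\Pi j^m$ for $m\ge1$. For $m<i\le k$,

$$T(y^i-y^m)+\Pi[\nabla f(y^i)-\nabla f(y^m)]=\eta(y^{i-1}-y^m)-q^m+\Pi(z^{i-1}-z^m)+\omega^i .$$

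Evaluate this at an index attaining $X_k$. Since $T-\eta=1$,

$$(1-L)X_k\le\|q^m\|+\max_{m<i\le k}\big(\|z^{i-1}-z^m\|+\|\omega^i\|\big).$$

Each group refreshes at most $1+H/h$ times in the window. Cauchy-Schwarz on each block therefore gives

$$X_k^2\lesssim\|q^m\|^2+\sum_{m<i\le k}\big[(1+H/h)\|j^i\|^2+\|\omega^i\|^2\big].$$

As $k$ varies, $m=0$ occurs at most $H$ times and every other value occurs at most once. By Lemma 4,

$$\sum_k\mathbb E X_k^2\lesssim HE_0+\eta^2|v|^2+H(1+H/h)|j|^2+H|\omega|^2\lesssim(T+H\chi)B .\qquad∎$$

### C. Average KKT Residual Bound

**Theorem 6 (Residual bound).** *Let Assumptions 1 and 2 hold, together with (P1) or (P2). For every $\eta\ge0$ and $K\ge1$,*

$$\mathcal S_K\le C\left[\frac{(T+H\chi)E_0}{K}+(T+\chi^2)(\rho+\eta)^2\sigma_q^2\right], \tag{25}$$

$$\mathcal C_K\le C\left[\frac{E_0}{\rho^2K}+T^2\sigma_q^2\right]. \tag{26}$$

*The constant $C$ depends only on $\ell/\rho$, and it is absolute under (P2).*

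*Proof.* By (13),

$$\nabla f(x^k)+u^k=[\nabla f(x^k)-\nabla f(\tilde x^k)]+p^k+(z^{k-1}-y^k)-\eta\tilde s^k+\tilde\xi^k .$$

Equation (12) controls the first two terms, and Lemma 5 controls the third. The last two have norm at most $T\|\tilde s^k\|$ together, which Lemma 4 controls. Hence

$$K\mathcal S_K\lesssim KT\delta^2+(T+H\chi)\Big(E_0+\frac{K\delta^2}{h+\eta}\Big).$$

Since $(T+H\chi)/(h+\eta)\le1+\chi^2$, this proves (25). Also $r^k=\tilde r^k+Pa^k$, so $K\mathcal C_K\lesssim B+K\delta^2\lesssim E_0+K\delta^2$. This proves (26). ∎

For the original algorithm, $\chi\le2$ and (P1) requires only $\rho>2\ell$. By comparison, Theorem 6 of [1] requires

$$\frac\rho4+\eta-\frac L2-\frac{4(L+\eta)^2+4\eta^2+72\theta^2}{\rho}>0 . \tag{27}$$

**Corollary 7 (Original algorithm).** *Under Assumptions 1 and 2 and condition (27), the original algorithm satisfies, with an absolute constant $C$,*

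$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal R^k\le C\left[\frac{(H+\rho^{-2})E_0}{K}+(1+\rho^2)\sigma_q^2\right].$$

*Proof.* With $\rho=1$, (27) implies

$$2L+16L^2+288\theta^2<1+4\eta-32\eta^2\le\tfrac98 .$$

Positivity of the middle expression gives $\eta<1/4$. Completing the square and applying Cauchy-Schwarz gives

$$\big(\ell+\tfrac1{16}\big)^2<\tfrac{19}{16}\big(\tfrac1{16}+\tfrac1{72}\big)<\big(\tfrac5{16}\big)^2.$$

Thus (P2) holds, $T<5/4$, and $\chi\le2$. Add (25) and (26). ∎

## VI. Worst-Case Instances

### A. Optimality of the Residual Bound

Fix $L>0$, $\rho>2\ell$, $\eta\ge0$, and $1\le h\le H$. Consider any estimate

$$\mathcal S_K\le\frac{\alpha E_0}{K}+\beta(\rho+\eta)^2\sigma_q^2 \tag{28}$$

that holds for all $K$, $G$, and $d$, all objectives and errors satisfying Assumptions 1 and 2, and all local outputs satisfying (6).

**Theorem 8 (Lower bounds).**

1. *If (28) holds for the original algorithm, then $\alpha\ge\max\{H,T\}$ and $\beta\ge4T/9$.*
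2. *If (28) holds for all schedules with intervals in $[h,H]$ and $z^0=x^0$, then $\beta\ge c\,(T+\chi^2)$.*
3. *If it also holds for arbitrary initial caches, then $\alpha\ge c\,(T+H\chi)$.*

*Here $c>0$ depends only on $L/\rho$.*

*Proof.* All instances use exact local solutions. In this section $|\cdot|$ denotes the modulus.

**Part 1, transient.** Take $G=d=1$, $w^0=0$, $\phi(w)=-w$, and no quantization. Then

$$w^k=w^{k-1}+(z^{k-1}+1-w^{k-1})/T.$$

By induction, $w^k\in[z^{k-1},z^{k-1}+1]$. The model thus increases by at most $1/T$ per iteration and at most $1$ per refresh period. If $H$ divides $K$, the first $K$ iterates lie in $[0,R]$, where $R=K/\max\{H,T\}$.

Replacing $\phi$ by $-w+\frac L2(w-R)_+^2$ preserves these iterates and ensures Assumption 1. Now $\mathcal S_K=1$ and $E_0=R+1/(2L)+1$. Letting $K\to\infty$ gives $\alpha\ge\max\{H,T\}$.

**Part 1, floor.** Take $G=2$, identify $\mathbb R^2$ with $\mathbb C$, and let $\phi_g(w)=L|w|^2/2$ and $w^0=0$. Choose $\varphi$ so that $t=1-e^{-\mathrm i\varphi}$ satisfies $|t|^2=1/T$. Give the two groups uplink errors $\pm e^{\mathrm ik\varphi}$ and no downlink error, so $\sigma_q^2=2$.

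By symmetry, the global model and the caches remain zero. Equations (9) and (10) become

$$u_1^k+L\,\partial u_1^k+\eta\,\partial^2u_1^k=(T+L)e^{\mathrm ik\varphi}.$$

The characteristic polynomial $(T+L)X^2-(L+2\eta)X+\eta$ is positive at $\pm1$, and the product of its roots lies in $[0,1)$. Both roots are therefore in the open unit disk, and

$$\lim_{K\to\infty}\mathcal S_K=\frac{2(T+L)^2|1+Lt|^2}{|1+Lt+\eta t^2|^2}.$$

We have $|1+Lt|\ge1$ and $|1+\eta t^2|^2=1-2\eta|t|^2+\eta T|t|^4=1/T$. The limit is thus at least $2T^3/(1+L)^2$. Since $L<1/2$, it follows that $\beta\ge4T/9$.

**Common construction for parts 2 and 3.** Let $d=1$, $G=\lceil2/L\rceil\ge5$, $\epsilon=2/G\le L$, and $\phi_g(w)=-\epsilon w^2/2$. Groups $3,\dots,G$ start with cache $w^0$ and refresh every $h$ iterations. All groups have the same uplink error $\varepsilon^k$ and no downlink error. Averaging (9) gives

$$(1-\epsilon)(w^k-z_3^{k-1})+\eta\,\partial w^k=\frac\epsilon2(z_1^{k-1}+z_2^{k-1})+(T-\epsilon)\varepsilon^k . \tag{29}$$

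The caches and errors in both runs below are bounded. Apply Lemma 2 with $(L,\theta)=(\epsilon,0)$, $a=x$, $p=u$, and $n_k=\|z^{k-1}+\xi^k\|$. It shows that all group models and local outputs lie in some interval $[-R,R]$.

We may therefore replace each objective by $-\epsilon w^2/2+\epsilon(|w|-R)_+^2$. This function has an $\epsilon$-Lipschitz gradient and minimum $-\epsilon R^2$. The local problems are strongly convex, so the run does not change.

**Part 2.** By part 1 we may assume $H\ge2$. Let $w^0=0$, and let groups 1 and 2 refresh every $H$ iterations. Choose the errors in (29) so that $w^k=\operatorname{dist}(k,H\mathbb Z)$.

The first two caches then remain zero, while $|w^k-z_3^{k-1}|\le h$ and $|\partial w^k|\le1$. Hence $|\varepsilon^k|\le2(h+\eta)/T$, and we may take $T^2\sigma_q^2=4G(h+\eta)^2$. Since $\Pi u^k=0$,

$$\|\nabla f(x^k)+u^k\|^2\ge G\epsilon^2(w^k)^2 . \tag{30}$$

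The mean of $(w^k)^2$ over a period is at least $(H^2-1)/12\ge H^2/16$. Letting $K\to\infty$ in (28) gives

$$\beta\ge\frac{\epsilon^2H^2}{64(h+\eta)^2}.$$

Together with part 1, this proves part 2.

**Part 3.** If $H<32(h+\eta)/\epsilon$, then $\chi\le1+32/\epsilon$ and part 1 suffices. Otherwise, set $n=\lfloor H/(2h)\rfloor\ge4$ and $M=nh\in[H/4,H/2]$. Use no quantization. Group 1 refreshes at the odd multiples of $M$, and group 2 at the even multiples.

Write $\gamma_i=w^{iM}$ and $\gamma_{-1}=z_1^0$, and take $z_2^0=w^0$. During iterations $iM+1,\dots,(i+1)M$, the first two caches hold $\gamma_{i-1}$ and $\gamma_i$.

Let $\varrho=\eta/(T-\epsilon)$. By (29), the displacement $t\le h$ iterations after a refresh of group 3 in this stretch is

$$\frac\epsilon2(\gamma_i+\gamma_{i-1})\frac{1-\varrho^t}{1-\epsilon}.$$

The model therefore moves monotonically from $\gamma_i$ to $\gamma_{i+1}$ in $n$ equal strides, and

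$$\gamma_{i+1}=\gamma_i+m(\gamma_i+\gamma_{i-1}),\qquad m=\frac{n\epsilon(1-\varrho^h)}{2(1-\epsilon)}\ge\frac{\epsilon M}{2(h+\eta)}\ge4 .$$

The first inequality follows from Bernoulli's inequality.

Let $\nu\in(0,1)$ solve $m(1-\nu)=\nu(1+\nu)$, so that $1-\nu\le2/m\le1/2$. Starting from $z_1^0=1$ and $w^0=-\nu$ gives $\gamma_i=(-\nu)^{i+1}$.

During the first $\lfloor n/4\rfloor h\ge M/8$ iterations of stretch $i$, the model moves by at most $|\gamma_{i+1}-\gamma_i|/4\le|\gamma_i|/2$. Consequently

$$\sum_{k\ge1}(w^k)^2\ge\frac M{32}\cdot\frac{\nu^2}{1-\nu^2}\ge\frac{Mm}{512}.$$

All caches lie in $[-1,1]$. Since $\epsilon\le2/5$, Lemma 2 permits $R=O(\sqrt G)$ with an absolute constant. As $G\epsilon=2$, this gives $E_0=O(G)$. By (28) and (30), $\alpha$ is at least an absolute constant times $\epsilon^3H^2/(h+\eta)$. Together with part 1, this proves part 3. ∎

### B. Optimality of the Penalty Threshold

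**Theorem 9 (Failure below the threshold).** *Suppose that $\rho+\eta>L+\theta$ and $\rho+4\eta\le2\ell$. For every $H$, the original algorithm has a run that satisfies Assumption 1 and (6), with $\sigma_q=0$ and $\liminf_{K\to\infty}\mathcal C_K>0$.*

*Proof.* With $\rho=1$, choose $L'\in[0,L]$ and $\theta'\in[0,\theta]$ such that $1+4\eta=2L'+4\theta'$. Take $G=4$, $d=1$, $w^0=0$, and

$$\phi_{1,2}(w)=-\tfrac{L'}2w^2\pm w,\qquad \phi_3(w)=\phi_4(w)=\tfrac{L'}2w^2 .$$

Then $F\equiv0$. Let each local solver return the point whose residual is $\theta'(w_g^k-w_g^{k-1})$, which (6) permits.

Put $\eta'=\eta-\theta'$ and $D=1-L'+\eta'>0$. By symmetry, $w^k=0$ and $x^k=(t_k,-t_k,0,0)$, where $t_0=0$ and

$$1-L't_k+\sum_{i=1}^kt_i+\eta'(t_k-t_{k-1})=0 .$$

Thus $Dt_1=-1$. Taking differences and using $L'-2\eta'=D+\eta'$ gives

$$Dt_k+\eta't_{k-1}=-(Dt_{k-1}+\eta't_{k-2}),\qquad k\ge2 .$$

Hence $Dt_k+\eta't_{k-1}=(-1)^k$. By Cauchy-Schwarz, $t_k^2+t_{k-1}^2\ge1/(D^2+\eta'^2)$ for all $k\ge1$. Since $\|r^k\|^2=2t_k^2$, the claim follows. ∎

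Every penalty in $(L+\theta,\,2L+4\theta)$ therefore fails for all sufficiently small $\eta>0$.

## VII. Conclusion

For fixed algorithm parameters, the worst-case average squared KKT residual of WQ-GADMM has a transient of order $H/K$ and a quantization floor of order $\sigma_q^2$. This improves both terms of the earlier bound, under weaker assumptions and over a larger parameter range. With group-specific refresh intervals in $[h,H]$, the floor has order $(H/h)^2\sigma_q^2$. Unequal intervals can therefore amplify quantization errors, whereas equal intervals of any length cannot, even when they are staggered.

The absolute constants have not been optimized, and the factor 4 in (P2) is not claimed to be sharp. The lower bounds concern this algorithm under the worst errors allowed by Assumption 2 and (6). The transient lower bound for unequal schedules uses one initial cache that differs from $w^0$. Refresh times that depend on the iterates remain to be studied.
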